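# Right-hand side independence of the integrality gap is undecidable in conic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The integrality gap of a linear mixed-integer program with an integer matrix has a computable bound that holds for all right-hand sides. Some second-order conic programs admit such a bound and others do not. We show that no algorithm tells them apart, even for mixed-integer programs of fixed dimension with integer data and bounded feasible regions. More precisely, we determine which functions of $k$ occur as the worst-case gap of such programs with a fixed objective and constraint matrix $A_0+kA_1$. Up to multiplicative and additive constants, they are exactly the lower semicomputable functions. Consequently, finiteness of the worst-case gap is $\Sigma^0_2$-complete, a finite worst-case gap can exceed every computable function of the data, and an unbounded gap can grow more slowly than any prescribed computable rate. Every lower semicomputable function also occurs when the Lorentz cone is replaced by the exponential cone or by any nonpolyhedral semialgebraic regular cone. The same is true for pure integer semidefinite programs with blocks of order at most four, if unbounded feasible regions are allowed.

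**Keywords** mixed-integer programming · conic programming · integrality gap · undecidability · lattice width

**Mathematics Subject Classification (2020)** 90C11 · 90C22 · 90C25 · 03D35 · 11U05

## 1 Introduction

Let $\mathbf K$ be a regular cone, let $A$ be an integer matrix with $n=n_1+n_2$ columns, and let $\alpha\in\mathbb Z^n$. Each right-hand side $\mathbf u$ defines a set $\mathcal S(\mathbf u)=\{z\in\mathbb R^n: Az-\mathbf u\in\mathbf K\}$, a conic mixed-integer program (MIP)

$$\vartheta_{MIP}(\mathbf u):=\inf\{\alpha^Tz: z\in\mathcal S(\mathbf u)\cap(\mathbb Z^{n_1}\times\mathbb R^{n_2})\},\tag{1}$$

and its continuous relaxation

$$\vartheta(\mathbf u):=\inf\{\alpha^Tz:z\in\mathcal S(\mathbf u)\}.\tag{2}$$

We call a real vector $\mathbf u$ *admissible* if (1) has a finite value. Its *integrality gap* is $\mathbf{IG}(\mathbf u):=\vartheta_{MIP}(\mathbf u)-\vartheta(\mathbf u)$. With $\mathbf K$, $\alpha$ and $n_1$ understood, the *worst-case gap* is

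$$\mathbf{IG}^*(A):=\sup\{\mathbf{IG}(\mathbf u):\mathbf u\text{ admissible}\}.$$

This number measures the quality of a formulation over all choices of demands, capacities and other right-hand side data. We study two questions about it.

- **Existence**: Which programs have $\mathbf{IG}^*(A)<\infty$, that is, a gap bound independent of the right-hand side?
- **Size**: If $\mathbf{IG}^*(A)$ is finite, how large can it be in terms of the data? If it is infinite, at what rate does the gap grow with $\mathbf u$?

For linear programs the answers are classical. The worst-case gap is finite [2], and Cook, Gerards, Schrijver and Tardos gave an explicit bound.

**Theorem 1 ([3], see also [13])** *If $\mathbf K$ is a nonnegative orthant and all subdeterminants of $A$ are at most $\Delta$ in absolute value, then $\mathbf{IG}(\mathbf u)\le n\Delta\|\alpha\|_1$ for every admissible $\mathbf u$.*

For pure integer linear programs of fixed dimension, the worst-case gap can even be computed in polynomial time. This is due to Hoşten and Sturmfels [6] for programs in standard form, and to Eisenbrand and Shmonin [4] for programs in inequality form.

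Kocuk and Morán [10] sought the conic counterpart of Theorem 1. They obtained bounds independent of the right-hand side for sets with a full-dimensional recession cone, and for an ellipsoid, hyperboloid or translated cone given by one Lorentz cone constraint. They also showed that no such bound need exist for a paraboloid or for an intersection of several constraints. This leaves the problem of finding the boundary between the two behaviors, and of finding a bound in terms of the data on the good side of it.

In this paper, we show that neither problem has an effective solution. Our main result says that for *every* lower semicomputable function $f:\mathbb Z_{++}\to[1,\infty]$ there is a family of second-order conic MIPs, with bounded feasible regions and with fixed dimension, cone and objective, such that

$$c_1f(k)\le 1+\mathbf{IG}^*(A_0+kA_1)\le c_2f(k)\qquad\text{for all }k\in\mathbb Z_{++},\tag{3}$$

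where $c_1,c_2>0$ are constants.

The result is different in nature from the undecidability of integer programming with nonconvex quadratic constraints [7]. Our programs are convex, and for any one rational right-hand side they can be solved in polynomial time [9]. The main difficulty is that $\mathbf{IG}^*$ ranges over all real right-hand sides. Every constraint may be shifted independently of the others, so an encoding has to remain valid under all such shifts.

The results are organized as follows.

- **An illustrative example**: In Section 3, we give a pure integer program with five variables and two Lorentz cone constraints. Its worst-case gap is finite exactly when a certain integer is not a sum of two squares.
- **Gap bounds for conic MIPs built from Diophantine systems**: In Section 4, we turn a system of polynomial equations into a conic MIP. Integer solutions of the system bound the worst-case gap from below, and rational solutions with small denominators bound it from above.
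- **Structural results for Diophantine systems**: In Section 5, we construct systems for which both bounds are within constant factors of $f$.
- **Undecidability results for conic MIPs**: In Section 6, we prove (3) for the Lorentz cone, the exponential cone and every nonpolyhedral semialgebraic regular cone (Theorem 2). For second-order conic MIPs with bounded feasible regions we also prove the converse. We then deduce that the existence question is $\Sigma_2^0$-complete, that finite gaps have no computable bound, and that unbounded gaps can grow more slowly than any prescribed computable rate.
- **An undecidability result for pure integer semidefinite programs**: In Section 7, we prove (3) without continuous variables. Here we use matrix inequalities of order at most four, and the feasible regions are unbounded (Theorem 3).

**Remark 1** *We add two comments.*

- **Scope.** *The objective is part of the data, and the results concern optimal values rather than distances between solutions. The dimension in (3) depends on $f$, and we do not estimate it. We do not settle whether the existence question is decidable for pure integer second-order conic programs with rational data.*
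- **Earlier ideas.** *Lattice width is also the main tool for worst-case gaps in [4]. The multiples of a point on an elliptic curve are a known model of $\mathbb Z$ (see, e.g., [14]), and the idea of reading off squares from their heights is taken from Garcia-Fritz, Pasten and Vidaux [5]. Their errors are bounded, whereas Section 5 must tolerate unbounded errors. Recent preprints give a negative solution of Hilbert's tenth problem over $\mathbb Q$ [12] and a Diophantine definition of $\mathbb Z$ in $\mathbb Q$ [1]. The latter would give another proof of Proposition 4. We use neither preprint.*

## 2 Preliminaries

### 2.1 Definitions and notation

A cone is *regular* if it is closed, convex, pointed and full-dimensional. We write $a\succeq_{\mathbf K}b$ for $a-b\in\mathbf K$, and we omit $\mathbf K$ when it is clear. The Lorentz cone is $\mathbf L^n=\{x\in\mathbb R^n:x_n\ge\|(x_1,\dots,x_{n-1})\|\}$, where $\|\cdot\|$ is the Euclidean norm. Unit vectors are denoted by $e_i$, and the positive integers by $\mathbb Z_{++}$.

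We say that a program has *bounded feasible regions* if $\mathcal S(0)=\{0\}$. In this case the union of the sets $\mathcal S(\mathbf u)$ over any bounded set of right-hand sides is bounded. Indeed, normalizing an unbounded sequence in this union would give a nonzero limit point in $\mathcal S(0)$.

### 2.2 Curved cones

**Definition 1** *A regular cone $\mathbf C\subseteq\mathbb R^{n_0}$ is* curved *if there is a nonsingular integer matrix $P$ with the following property: for every $\theta\in(0,1]$ there is $h\in\mathbb R^{n_0-2}$ such that $P(1,\theta,h)$ generates an extreme ray of $\mathbf C$.*

The cone $\mathbf L^3$ is curved, with $P(\lambda,\mu,h)=(2\mu,\lambda-h,\lambda+h)$ and $h=\theta^2$. For this choice,

$$P^{-1}\mathbf L^3=\left\{(\lambda,\mu,h):\begin{bmatrix}\lambda&\mu\\ \mu&h\end{bmatrix}\text{ is positive semidefinite}\right\}.\tag{4}$$

The exponential cone is the closure of $\{(\lambda,\mu,h):\lambda>0,\ h\ge\lambda e^{\mu/\lambda}\}$. It is curved with $P=I$ and $h=e^\theta$.

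**Lemma 1** *Every nonpolyhedral semialgebraic regular cone is curved.*

*Proof* Let $\varphi$ be a rational linear form that is positive on $\mathbf C\setminus\{0\}$. The compact base $\{x\in\mathbf C:\varphi(x)=1\}$ has infinitely many extreme points, and they form a semialgebraic set. The image of this set under some coordinate $\psi$ is therefore an infinite semialgebraic subset of $\mathbb R$. It contains an interval $[\beta_0,\beta_1]$ with rational endpoints $\beta_0<\beta_1$.

For each $\theta\in[0,1]$, the two forms $\varphi$ and $(\psi-\beta_0\varphi)/(\beta_1-\beta_0)$ take the values $(1,\theta)$ at an extreme point. In particular they are linearly independent. Complete them to a nonsingular rational matrix, and let $P$ be an integral positive multiple of its inverse. □

### 2.3 Lattice width

For a nonempty compact convex set $Z\subseteq\mathbb R^d$, let $\operatorname{width}_w(Z)=\max_{x\in Z}w^Tx-\min_{x\in Z}w^Tx$. A sum of segments $\sum_j[0,1]g_j$ has width $\sum_j|w^Tg_j|$. We use Khinchin's flatness theorem (see [8]).

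**Fact 1** *For each $d$ there is a constant $\omega_d>0$ such that a nonempty compact convex set $Z\subseteq\mathbb R^d$ contains an integer point whenever $\operatorname{width}_w(Z)>\omega_d$ for all $w\in\mathbb Z^d\setminus\{0\}$.*

The theorem is usually stated for full-dimensional sets. The version above follows because a compact set without integer points has a closed neighborhood without integer points.

### 2.4 Computability

We refer to [17] for recursively enumerable (r.e.) sets and the arithmetical hierarchy.

**Definition 2** *A function $f:\mathbb Z_{++}\to[1,\infty]$ is* lower semicomputable *if the set $\{(k,\gamma)\in\mathbb Z_{++}\times\mathbb Q:\gamma<f(k)\}$ is r.e.*

**Fact 2 (Davis, Putnam, Robinson and Matiyasevich; see [11])** *Every r.e. subset of $\mathbb Z^2$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.*

**Fact 3 ([17])** *Let $W_1,W_2,\dots$ be a standard enumeration of the r.e. subsets of $\mathbb Z_{++}$.*

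*(i) The set $\{k:W_k\text{ is finite}\}$ is $\Sigma^0_2$-complete. In particular, neither it nor its complement is r.e.*

*(ii) (Recursion theorem) If sets $V_k\subseteq\mathbb Z_{++}$ are r.e. uniformly in $k$, then $W_k=V_k$ for some $k$.*

## 3 An illustrative example

### 3.1 Two opposite conic constraints

All our upper bounds use one observation. If a pair of opposite conic constraints stays feasible during a move, then halfway through the move it leaves room in the direction of the move. This holds for every right-hand side.

**Lemma 2** *Let $\mathbf C$ be a convex cone, fix vectors $U'$ and $U''$, and let $\mathcal F(Y)=\{X:X\succeq_{\mathbf C}U',\ Y-X\succeq_{\mathbf C}U''\}$. If $\mathcal F(Y^0)$ and $\mathcal F(Y^1)$ are nonempty, then $\mathcal F\big(\tfrac12(Y^0+Y^1)\big)$ contains a translate of the segment $[0,1]\cdot\tfrac12(Y^1-Y^0)$.*

*Proof* The vectors $M^i=Y^i-U'-U''$ lie in $\mathbf C$. Let $Y=\frac12(Y^0+Y^1)$. The point $X=U'+\frac12M^0$ satisfies $Y-X-U''=\frac12M^1$, so it lies in $\mathcal F(Y)$. By symmetry, so does $U'+\frac12M^1$. These two points differ by $\frac12(Y^1-Y^0)$, and $\mathcal F(Y)$ is convex. □

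### 3.2 A second-order conic IP whose gap depends on sums of two squares

The next result is not needed later. It shows on a small scale how arithmetic enters.

**Proposition 1** *Let $g\in\mathbb Z^3\setminus\{0\}$ and $\hat g=(g,0)$. The program*

$$\inf\{-t:\ x\succeq_{\mathbf L^4}U',\ \ t\hat g-x\succeq_{\mathbf L^4}U'',\ \ (t,x)\in\mathbb Z\times\mathbb Z^4\}$$

*has a finite worst-case gap if and only if $\|g\|^2$ is not a sum of two squares of integers.*

*Proof* Two distinct rational vectors of equal length are exchanged by a rational reflection. Hence $g$ is orthogonal to a rational unit vector if and only if $\|g\|^2$ is a sum of two rational squares. For an integer, this is the same as being a sum of two integer squares. Below we write $x=(\bar x,x_4)$ and $q(x)=x_4^2-\|\bar x\|^2$.

*Case 1: no rational unit vector is orthogonal to $g$.* Then every $w\in\mathbb Z^4\setminus\{0\}$ satisfies $|w^T\hat g|\ge1$ or $|q(w)|\ge1$. Fix an integer $s>\omega_4$, and suppose that the gap exceeds $2s$. Let $t^0$ be the optimal integer value of $t$. Then $t^1=t^0+2s$ is feasible in the relaxation.

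Put $M^i=t^i\hat g-U'-U''\in\mathbf L^4$ and $M=\frac12(M^0+M^1)$. The vectors $x$ that are feasible at $t=t^0+s$ form a translate of $Z=\mathbf L^4\cap(M-\mathbf L^4)$. Lemma 2 gives $\operatorname{width}_w(Z)\ge s|w^T\hat g|$. Moreover,

$$q(M)=\tfrac12\big(q(M^0)+q(M^1)\big)-s^2q(\hat g)\ge s^2.$$

Choose a linear automorphism $\Phi$ of $\mathbf L^4$ that preserves $q$ and maps $\sqrt{q(M)}\,e_4$ to $M$. Its transpose also preserves $q$. The set $\mathbf L^4\cap(e_4-\mathbf L^4)$ contains $0$, $e_4$ and all points $\frac12(\bar x,1)$ with $\|\bar x\|\le1$. Its width along $w'=\Phi^Tw$ is thus at least $\max\{|w'_4|,\|\bar w'\|\}\ge\sqrt{|q(w)|}$. Hence $\operatorname{width}_w(Z)\ge s\sqrt{|q(w)|}$.

So $Z$ has width at least $s$ along every nonzero integer vector. Fact 1 gives an integer solution with $t=t^0+s$, a contradiction.

*Case 2: a rational unit vector $a$ is orthogonal to $g$.* Use the coordinates $y=\bar x-(a^T\bar x)a\in a^\perp$, $\xi=x_4-a^T\bar x$ and $\zeta=x_4+a^T\bar x$. In these coordinates, $\mathbf L^4=\{(y,\xi,\zeta):\xi,\zeta\ge0,\ \xi\zeta\ge\|y\|^2\}$ and $\hat g=(g,0,0)$. There is $D\in\mathbb Z_{++}$ such that $\xi$ and the entries of $y$ are multiples of $1/D$ whenever $x$ is integral.

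Let $\eta=1/(3D)$, let $0<\epsilon\le\eta$, and let $y'\in a^\perp$ have norm $\eta$. Choose the right-hand side so that the constraints read

$$(y+y',\ \xi+\epsilon,\ \zeta+\eta^2/\epsilon)\in\mathbf L^4,\qquad(tg-y,\ \eta-\xi,\ -\zeta)\in\mathbf L^4.$$

The origin is feasible. An integer solution has $-\epsilon\le\xi\le\eta$, so $\xi=0$. Since $\zeta\le0$, we get $\|y+y'\|^2\le\epsilon\zeta+\eta^2\le\eta^2$. Thus $\|y\|\le2\eta$, and so $y=0$. This forces $\zeta=0$ and then $t=0$.

In the relaxation, the point $(y,\xi,\zeta)=(-y',0,-\eta^2/\epsilon)$ is feasible whenever $\|tg+y'\|^2\le\eta^3/\epsilon$. The gap therefore tends to infinity as $\epsilon\to0$. □

For instance, the worst-case gap is finite for $g=(1,1,1)$ and infinite for $g=(1,1,0)$. The two relaxations differ only by a rotation of $x$ and a rescaling of $t$.

## 4 Gap bounds for conic MIPs built from Diophantine systems

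**Definition 3** *An* elementary system *in unknowns $y_1,\dots,y_m$, with $m\ge2$, is a finite list of affine equations $\ell_0+\sum_i\ell_iy_i=0$ with integer coefficients and of product equations $y_iy_{i'}=y_{i''}$. For $k\in\mathbb Z_{++}$, we define*

$$\begin{aligned}\rho_{\mathbb Z}(k)&=\sup\big(\{1\}\cup\{y_1:\ y\in\mathbb Z_{++}^m\text{ is a solution},\ y_2=k\}\big),\\ \rho_{\mathbb Q}(k)&=\sup\big(\{1\}\cup\{|y_1|/D:\ D\in\mathbb Z_{++},\ y\in\tfrac1D\mathbb Z^m\text{ is a solution},\ y_2=k\}\big).\end{aligned}$$

Clearly $\rho_{\mathbb Z}\le\rho_{\mathbb Q}$. Throughout this section we fix an elementary system and a curved cone $\mathbf C$. We construct a conic MIP whose worst-case gap lies between $\rho_{\mathbb Z}(k)$ and $\rho_{\mathbb Q}(k)$, up to constants.

The main idea is as follows. The objective is to maximize an integer variable $t$. If the relaxation can increase $t$ by a large amount, then Lemma 2 places a large zonotope in the slice halfway up. The generators of this zonotope are chosen so that any integer direction in which it is thin encodes a solution of the system. Conversely, a solution yields a right-hand side for which the slices contain no integer points.

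### 4.1 The construction

Let $d=m+2$ and $w=(w_0,w_1,\dots,w_{m+1})$. Introduce real variables $t,a_1,\dots,a_m,b,c,\xi$, and a separate variable $p$ for each product equation. Let $v$ be the vector of all these variables except $t$. Consider the following bilinear forms in $w$ and $(t,v)$. Each is listed with an ordered pair of coefficients.

| Type | Form | Pair | One for each |
|---|---|---|---|
| (a) | $a_iw_0-tw_i$ | $(a_i,t)$ | $i=1,\dots,m$ |
| (b) | $bw_0-tw_{m+1}$ | $(b,t)$ | |
| (c) | $tw_0-cw_{m+1}$ | $(t,c)$ | |
| (d) | $cw_i$ | $(t,c)$ | $i=0,\dots,m$ |
| (e) | $tw_0-\xi w_1$ | $(t,\xi)$ | |
| (f) | $\xi w_0$ | $(t,\xi)$ | |
| (g) | $ktw_0-tw_2$ | $(kt,t)$ | |
| (h) | $t\sum_{i=0}^m\ell_iw_i$ | $(t,t)$ | affine equation |
| (i) | $pw_0-bw_i$ | $(p,b)$ | equation $y_iy_{i'}=y_{i''}$ |
| (j) | $pw_{i'}-bw_{i''}$ | $(p,b)$ | equation $y_iy_{i'}=y_{i''}$ |

Number the forms as $\phi_1,\dots,\phi_N$, and let $(\lambda_j,\mu_j)$ be the pair of $\phi_j$. Then

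$$\phi_j(w;t,v)=w^Tg_j(t,v),\qquad g_j(t,v)=B_j\begin{bmatrix}\lambda_j\\ \mu_j\end{bmatrix},$$

for matrices $B_j\in\mathbb Z^{d\times2}$ that do not depend on $k$.

The integer variables of our MIP are $t$ and $x=(x_0,\dots,x_{m+1})$. The continuous variables are $v$, together with $h_j\in\mathbb R^{n_0-2}$ and $X_j\in\mathbb R^{n_0}$ for $j=1,\dots,N$. We use $Y_j$ as an abbreviation for $(\lambda_j,\mu_j,h_j)$, and $\bar X_j$ for the first two coordinates of $X_j$. Conic inequalities refer to the cone $P^{-1}\mathbf C$, with $P$ as in Definition 1. The program is to minimize $-t$ subject to

$$X_j\succeq U_j',\qquad Y_j-X_j\succeq U_j'',\qquad -Y_j\succeq U_j''',\qquad j=1,\dots,N,\tag{5}$$

$$u^-\le x-\xi e_0-\sum_{j=1}^NB_j\bar X_j\le u^+,\qquad t\le u_0.\tag{6}$$

After multiplying (5) by $P$, this is a program of the form (1) with $\mathbf K=\mathbf C^{3N}\times\mathbb R_+^{2d+1}$. All right-hand sides arise from some choice of $U_j',U_j'',U_j''',u^\pm,u_0$. The constraint matrix has the form $A(k)=A_0+kA_1$, where $A_0$ and $A_1$ are integral and $A_1$ vanishes outside the column of $t$.

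The program has bounded feasible regions. Indeed, for $\mathbf u=0$ the three vectors in (5) lie in a pointed cone and sum to zero, so $X_j=Y_j=0$. Each of the variables in $(t,v)$ is a coordinate of some $Y_j$. Hence these variables vanish, and (6) gives $x=0$.

### 4.2 The upper bound

**Lemma 3** *Assume that $\rho_{\mathbb Q}(k)<\infty$. For every real vector $v$ and every $w\in\mathbb Z^d\setminus\{0\}$,*

$$\max_j|\phi_j(w;1,v)|>\frac1{3\rho_{\mathbb Q}(k)}.$$

*Proof* Let $\epsilon=1/(3\rho_{\mathbb Q}(k))\le1/3$, and suppose that every form is at most $\epsilon$ in absolute value. If $w_0=0$, then (a) and (b) give $w=0$. So, replacing $w$ by $-w$ if needed, we have $w_0\ge1$. We claim that $y=(w_1,\dots,w_m)/w_0$ is a solution with $y_2=k$.

The forms (g) and (h) take integer values, so they vanish. Thus $y_2=k$ and the affine equations hold.

By (c), we have $|c||w_{m+1}|\ge\frac23w_0$, and in particular $w_{m+1}\ne0$. By (b), we then have $|b|w_0\ge\frac23|w_{m+1}|$. Multiplying these inequalities gives $|bc|\ge4/9$. For a product equation we use the identity

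$$bc\,(w_0w_{i''}-w_iw_{i'})=(cw_{i'})(pw_0-bw_i)-(cw_0)(pw_{i'}-bw_{i''}).$$

By (d), (i) and (j), the right side is at most $2/9$ in absolute value. The integer $w_0w_{i''}-w_iw_{i'}$ is therefore at most $1/2$ in absolute value, so it is zero. This proves the claim.

Finally, (f) and (e) give $\epsilon|w_1|\ge w_0|\xi w_1|\ge\frac23w_0^2$. With $D=w_0$, we obtain

$$\frac{|y_1|}{D}=\frac{|w_1|}{w_0^2}\ge\frac2{3\epsilon}=2\rho_{\mathbb Q}(k),$$

which contradicts the definition of $\rho_{\mathbb Q}(k)$. □

**Proposition 2** *For every $k\in\mathbb Z_{++}$, we have $\mathbf{IG}^*(A(k))\le6\omega_d\,\rho_{\mathbb Q}(k)+2$.*

*Proof* We may assume that $\rho_{\mathbb Q}(k)<\infty$. Let $s=\lceil3\omega_d\rho_{\mathbb Q}(k)\rceil$, and suppose that $\mathbf{IG}(\mathbf u)>2s$ for an admissible $\mathbf u$. Let $z^0$ be an optimal mixed-integer solution. By convexity there is $z^1\in\mathcal S(\mathbf u)$ with $t^1=t^0+2s$. Put $v^*=(v^1-v^0)/(2s)$.

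Fix $t$, $v$ and the $h_j$ at their values in $\frac12(z^0+z^1)$. Then $t=t^0+s$ is an integer, and the constraints $-Y_j\succeq U_j'''$ and $t\le u_0$ hold. By Lemma 2, each $X_j$ can be chosen anywhere on a segment with direction vector $\frac12(Y_j^1-Y_j^0)$ without violating (5). These choices are independent for different $j$.

Keep the middle expression in (6) equal to $u^-$, and solve for $x$. As the $X_j$ vary, $x$ runs over a translate of

$$Z=\sum_{j=1}^N[0,1]\,s\,g_j(1,v^*).$$

By Lemma 3, $\operatorname{width}_w(Z)>s/(3\rho_{\mathbb Q}(k))\ge\omega_d$ for every $w\in\mathbb Z^d\setminus\{0\}$. By Fact 1, we can choose the $X_j$ so that $x$ is integral. This gives a mixed-integer solution with $t=t^0+s$, contrary to the optimality of $z^0$. □

### 4.3 The lower bound

**Proposition 3** *Let $y\in\mathbb Z_{++}^m$ be a solution with $y_2=k$, and let $T=\lceil y_1/3\rceil-1$. There is a right-hand side $\mathbf u$, integral if $\mathbf C=\mathbf L^3$, such that:*

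*(i) $\mathcal S(\mathbf u)$ contains the origin and a point with $t=T$;*

*(ii) every mixed-integer point of $\mathcal S(\mathbf u)$ has $t=0$.*

*Consequently, $1+\mathbf{IG}^*(A(k))\ge\rho_{\mathbb Z}(k)/3$.*

*Proof* Define $v^*$ by

$$a_i^*=y_i,\qquad b^*=y_1\Big(1+\sum_{i=1}^my_i\Big),\qquad c^*=\frac1{b^*},\qquad\xi^*=\frac1{y_1},$$

and by $p^*=b^*y_i$ for the equation $y_iy_{i'}=y_{i''}$. Let $w^*=(1,y,b^*)\in\mathbb Z^d$ and $\phi_j^*=\phi_j(w^*;1,v^*)$. These values are zero except for types (d) and (f). The values of type (d) are positive and sum to $1/y_1$, and the value of type (f) is $1/y_1$. Thus

$$\phi_j^*\ge0,\qquad\sum_j\phi_j^*=2/y_1.\tag{7}$$

At $(1,v^*)$, every pair satisfies $0<\mu_j^*\le\lambda_j^*$. By Definition 1, there is $h_j^*$ such that $Y_j^*=(\lambda_j^*,\mu_j^*,h_j^*)$ generates an extreme ray of $P^{-1}\mathbf C$. Choose a positive integer $\Lambda\ge T$, and set

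$$U_j'=U_j''=0,\qquad U_j'''=-\Lambda Y_j^*,\qquad u^-=u^+=0,\qquad u_0=T.$$

For $\mathbf L^3$ the vectors $Y_j^*$ are rational, so a suitable $\Lambda$ makes $\mathbf u$ integral.

(i) The origin is feasible. So is the point with $(t,v)=T(1,v^*)$, $h_j=Th_j^*$, $X_j=0$ and $x=T\xi^*e_0$.

(ii) At any feasible point, the vectors $X_j$, $Y_j-X_j$ and $\Lambda Y_j^*-Y_j$ lie in the cone and sum to $\Lambda Y_j^*$. By extremality,

$$X_j=\theta_jY_j^*,\qquad Y_j=\tau_jY_j^*,\qquad0\le\theta_j\le\tau_j.$$

For types (a)–(h), one coordinate of $Y_j$ is $t$ and the same coordinate of $Y_j^*$ is $1$. Hence $\tau_j=t$. In particular, $t\ge0$, $b=tb^*$ and $\xi=t/y_1$. For types (i) and (j), the second coordinate of $Y_j$ is $b=tb^*$, so $\tau_j=t$ there as well. Now (6) and (7) give

$$(w^*)^Tx=\frac t{y_1}+\sum_j\theta_j\phi_j^*\in\Big[\frac t{y_1},\frac{3t}{y_1}\Big].$$

For $0<t\le T$ this interval lies inside $(0,1)$, so $x$ is not integral.

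We conclude that $\mathbf{IG}(\mathbf u)=T\ge y_1/3-1$. Together with $\mathbf{IG}(0)=0$, this gives the last assertion. □

**Remark 2** *The large gap persists under strict feasibility. Let $\mathbf e\in\operatorname{int}(\mathbf K)$. The mixed-integer points of $\mathcal S(\mathbf u-\eta\mathbf e)$ with $t\ge1$ form compact sets that shrink as $\eta\downarrow0$ and have empty intersection. Hence there are no such points for some $\eta>0$. For this right-hand side, the origin is strictly feasible and the gap is at least $T$.*

## 5 Structural results for Diophantine systems

Fact 2 gives control over $\rho_{\mathbb Z}$. To control $\rho_{\mathbb Q}$, we need a system that keeps its meaning when denominators as large as $|y_1|$ are allowed. We will represent integers by points of an elliptic curve. Affine equations can then be checked exactly, and quadratic equations up to an error.

### 5.1 Quadratic systems that tolerate errors

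**Lemma 4** *Let $W\subseteq\mathbb Z^2$ be r.e. There are a finite set $\mathcal A$ of affine forms and a nonempty finite set $\mathcal Q$ of quadratic polynomials, with integer coefficients and in unknowns $\nu=(\nu_1,\dots,\nu_s)$, such that:*

*(i) If $(\nu_1,\nu_2)\in W$ and $\nu_3$ is any integer, then $(\nu_1,\nu_2,\nu_3)$ extends to a common integer zero of $\mathcal A\cup\mathcal Q$.*

*(ii) If $\nu\in\mathbb Z^s$ is a common zero of $\mathcal A$ and $|q(\nu)|<\nu_3$ for all $q\in\mathcal Q$, then $(\nu_1,\nu_2)\in W$.*

*Proof* Apply Fact 2, introduce an unknown for each intermediate result in the evaluation of the polynomial, and express products through $2ab=(a+b)^2-a^2-b^2$. This writes $W$ as a projection of the integer solutions of some affine equations and some equations $\beta_j=\gamma_j^2$, where the $\beta_j$ and $\gamma_j$ are among the unknowns. Let $\mathcal A$ consist of the affine forms. Take new unknowns $L=\nu_3$, $M$ and $M_j$, and let $\mathcal Q$ consist of

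$$M-3L^2-\sum_j\gamma_j^2,\qquad M_j-\gamma_jM,\qquad\gamma_jM_j-\beta_jM.$$

Part (i) is immediate. In (ii), we have $L\ge1$, and hence

$$M>3L^2+\gamma_j^2-L\ge2L^2+\gamma_j^2\ge L+L|\gamma_j|.$$

On the other hand,

$$M\,|\gamma_j^2-\beta_j|=|(\gamma_jM_j-\beta_jM)-\gamma_j(M_j-\gamma_jM)|\le L+L|\gamma_j|.$$

Thus the integer $\gamma_j^2-\beta_j$ is zero for every $j$, and $(\nu_1,\nu_2)\in W$. □

### 5.2 Integers as points on an elliptic curve

As in [5], let $E$ be the elliptic curve $\pi_2^2\pi_3=\pi_1^3+2\pi_3^3$ with identity $O=(0:1:0)$, and let $G=(-1:1:1)$. We write $[\pi]$ for the projective point with coordinate vector $\pi$. For a point other than $O$, we put $\mathrm x([\pi])=\pi_1/\pi_3$.

**Fact 4** *The following statements hold.*

*(i) The group $E(\mathbb Q)$ is infinite cyclic with generator $G$.*

*(ii) There are a computable real number $\kappa>0$ and an integer $c_0\geq 1$ such that $\big|\log\|\pi\|^2-\kappa\nu^2\big|\le c_0$ whenever $\pi$ is a primitive integer vector with $[\pi]=\nu G$.*

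*(iii) For every $k\in\mathbb Z_{++}$ there is an integer $\nu\ne0$ with $|\mathrm x(\nu G)-k|\le1/3$.*

*(iv) For fixed integers $\ell_0,\dots,\ell_s$, the relation $Q=\ell_0G+\sum_i\ell_iQ_i$ between points of $E$ is equivalent to finitely many multihomogeneous polynomial equations, with integer coefficients, in their coordinate vectors.*

These statements are standard. For (i), see [5, Section 4.1]. For (ii), a rational point other than $O$ has a primitive vector $(a\delta,b,\delta^3)$ with $\gcd(a,\delta)=1$ and $b^2=a^3+2\delta^6$. Its squared norm is within constant factors of $\max\{|a|,\delta^2\}^3$. The estimate therefore follows from the Néron–Tate theorem [16, Theorem VIII.9.3], and dividing it by $\nu^2$ shows that $\kappa$ is computable. Statement (iii) holds because $E(\mathbb Q)$ is an infinite, hence dense, subgroup of the circle group $E(\mathbb R)$. Statement (iv) holds because the graph of a morphism defined over $\mathbb Q$ is Zariski closed and defined over $\mathbb Q$.

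A *code* for an integer $\nu$ is a pair $(\pi,\pi')\in\mathbb Q^3\times\mathbb Q^3$ with $\pi^T\pi'=1$ and $[\pi]=\nu G$. By Bézout's identity, every integer has an integral code.

**Lemma 5** *If a code $(\pi,\pi')$ for $\nu$ has all its entries in $\frac1D\mathbb Z$, then $\big|\log\|\pi\|^2-\kappa\nu^2\big|\le c_0+2\log D$.*

*Proof* Write $\pi=\lambda\pi^0$ with $\pi^0$ primitive and integral. Then $\lambda\in\frac1D\mathbb Z$ and $1/\lambda=(\pi^0)^T\pi'\in\frac1D\mathbb Z$. Hence $1/D\le|\lambda|\le D$, and Fact 4(ii) applies to $\pi^0$. □

### 5.3 Systems with prescribed size of solutions

**Proposition 4** *For every lower semicomputable $f:\mathbb Z_{++}\to[1,\infty]$ there is an elementary system such that*

$$\tfrac12e^{-\kappa-c_0/2}f(k)\le\rho_{\mathbb Z}(k)\le\rho_{\mathbb Q}(k)\le e^{c_0/2}f(k)\qquad\text{for all }k\in\mathbb Z_{++}.$$

*Proof* Let $W$ be the set of pairs $(\nu_1,\nu_2)\in\mathbb Z^2$ with $\nu_1\ne0$ for which some $k\in\mathbb Z_{++}$ satisfies

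$$|\mathrm x(\nu_1G)-k|\le1/3\qquad\text{and}\qquad e^{\kappa\nu_2}<f(k).$$

This set is r.e. Take $\mathcal A$ and $\mathcal Q$ from Lemma 4. Every term of a polynomial $q\in\mathcal Q$ is a product of two integer affine forms. Using $4\ell\ell'=(\ell+\ell')^2-(\ell-\ell')^2$, we can therefore write

$$4q=\sum_{\ell\in I_q^+}\ell^2-\sum_{\ell\in I_q^-}\ell^2$$

for finite lists $I_q^\pm$ of integer affine forms. Choose positive integers $J$ and $\Gamma$ with $J\ge|I_q^+|+|I_q^-|$ for all $q$, and with $\log\Gamma>(J+2)c_0$. Let $\mathcal L$ consist of the forms in these lists, the coordinate forms $\nu_i$, and the forms $\nu_2\pm1$ and $\nu_3\pm1$.

*The system.* The unknowns are $r$, $k$, and a pair of 3-vectors $(\pi_\ell,\pi'_\ell)$ for each $\ell\in\mathcal L$. Put $H_\ell=\|\pi_\ell\|^2$.

First we require that each $\pi_\ell$ satisfies the equation of $E$, and that $\pi_\ell^T\pi_\ell'=1$. By Fact 4(i), a rational solution then determines a vector $\nu\in\mathbb Z^s$: the pair attached to the $i$th coordinate form is a code for a unique integer $\nu_i$. Next we require

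$$[\pi_\ell]=\ell(\nu)G\quad(\ell\in\mathcal L),\qquad O=\ell(\nu)G\quad(\ell\in\mathcal A).$$

By Fact 4(iv), these are polynomial equations in the unknowns. They say that $(\pi_\ell,\pi'_\ell)$ is a code for $\ell(\nu)$, and that $\nu$ is a common zero of $\mathcal A$. Finally we impose

$$\prod_{\ell\in I_q^+}H_\ell\le\Gamma\prod_{\ell\in I_q^-}H_\ell,\qquad\prod_{\ell\in I_q^-}H_\ell\le\Gamma\prod_{\ell\in I_q^+}H_\ell\qquad(q\in\mathcal Q),\tag{8}$$

$$\Gamma^2r^{2J+4}H_{\nu_3-1}\le H_{\nu_3+1},\tag{9}$$

$$r^4H_{\nu_2-1}\le H_{\nu_2+1},\tag{10}$$

$$9\big((\pi_{\nu_1})_1-k(\pi_{\nu_1})_3\big)^2\le\big((\pi_{\nu_1})_3\big)^2.\tag{11}$$

*Rational solutions.* Consider a solution with entries in $\frac1D\mathbb Z$ and with $k\in\mathbb Z_{++}$. We show that $|r|/D\le e^{c_0/2}f(k)$. We may assume that $|r|\ge D$. By Lemma 5 and (8),

$$4\kappa|q(\nu)|\le\log\Gamma+Jc_0+2J\log D\qquad(q\in\mathcal Q).$$

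By Lemma 5 and (9),

$$4\kappa\nu_3\ge2\log\Gamma+(2J+4)\log|r|-2c_0-4\log D>\log\Gamma+Jc_0+2J\log D.$$

Hence $|q(\nu)|<\nu_3$ for all $q\in\mathcal Q$, and Lemma 4(ii) gives $(\nu_1,\nu_2)\in W$.

In particular $\nu_1\ne0$, so (11) says that $|\mathrm x(\nu_1G)-k|\le1/3$. At most one integer has this property. The definition of $W$ therefore gives $e^{\kappa\nu_2}<f(k)$. By Lemma 5 and (10), we have $4\log|r|\le4\kappa\nu_2+2c_0+4\log D$. Thus $|r|/D\le e^{c_0/2}f(k)$.

*Integer solutions.* Let $k,r\in\mathbb Z_{++}$ with $r\le e^{-\kappa-c_0/2}f(k)$. We extend $(r,k)$ to an integer solution. Choose $\nu_1$ by Fact 4(iii), and let $\nu_2=\lceil(\log r+c_0/2)/\kappa\rceil$. Then $e^{\kappa\nu_2}<re^{\kappa+c_0/2}\le f(k)$, so $(\nu_1,\nu_2)\in W$. Choose an integer $\nu_3$ with

$$4\kappa\nu_3-2c_0\ge2\log\Gamma+(2J+4)\log r.$$

Extend $(\nu_1,\nu_2,\nu_3)$ by Lemma 4(i), and take an integral code for each $\ell(\nu)$. Lemma 5 with $D=1$ gives (8), (9) and (10). The choice of $\nu_1$ gives (11).

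*Elementary form.* We rewrite the system in four steps.

1. Replace each inequality by an equation whose slack is a sum of four squares of new unknowns.
2. Replace each unknown other than $y_1=r$ and $y_2=k$ by a difference of two new unknowns.
3. Write each equation as an equality between two nonzero polynomials with nonnegative integer coefficients.
4. Introduce an unknown for the constant $1$, and for each sum and product in the evaluation of these polynomials.

The result is an elementary system. By Lagrange's four-square theorem, each integer solution found above extends to a positive integer solution of it. Conversely, a solution in $\frac1D\mathbb Z$ of the elementary system gives a solution in $\frac1D\mathbb Z$ of the original one, with the same $r$ and $k$. The stated bounds follow, since $\max\{1,\lfloor\tau\rfloor\}\ge\tau/2$ for all $\tau\ge0$. □

## 6 Undecidability results for conic MIPs

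### 6.1 The functions that occur as worst-case gaps

**Theorem 2** *Let $\mathbf C$ be a curved cone, for instance $\mathbf L^3$, the exponential cone, or any nonpolyhedral semialgebraic regular cone. Let $f:\mathbb Z_{++}\to[1,\infty]$ be lower semicomputable. Then there are dimensions $n_1,n_2$, a product $\mathbf K$ of copies of $\mathbf C$ and $\mathbb R_+$, integer matrices $A_0,A_1$, and constants $c_1,c_2>0$ with the following properties for $\alpha=-e_1$ and every $k\in\mathbb Z_{++}$:*

*(i) The program with matrix $A(k)=A_0+kA_1$ has bounded feasible regions, and only the first column of $A(k)$ depends on $k$.*

*(ii) $c_1f(k)\le1+\mathbf{IG}^*(A(k))\le c_2f(k)$.*

*(iii) If $\mathbf C=\mathbf L^3$, then (ii) remains true when the supremum defining $\mathbf{IG}^*$ is restricted to integral right-hand sides.*

*Proof* Apply the construction of Section 4.1 to the system of Proposition 4, with $t$ as the first variable. Part (i) was verified there. Propositions 2 and 3 give

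$$\tfrac13\rho_{\mathbb Z}(k)\le1+\mathbf{IG}^*(A(k))\le(6\omega_d+3)\,\rho_{\mathbb Q}(k),$$

and (ii) follows from Proposition 4. For $\mathbf L^3$, the right-hand sides in Proposition 3 are integral, which proves (iii). □

We now prove the converse for second-order conic MIPs, that is, for products $\mathbf K$ of Lorentz cones and half-lines. For $R\in\mathbb Z_{++}$, let

$$\mathbf{IG}_R^*(A)=\sup\{\mathbf{IG}(\mathbf u):\mathbf u\text{ admissible},\ \|\mathbf u\|_\infty\le R\}.$$

**Proposition 5** *There is an algorithm that, given a second-order conic MIP with bounded feasible regions, $R\in\mathbb Z_{++}$ and $\gamma\in\mathbb Q$, decides whether $\mathbf{IG}^*_R(A)>\gamma$. Hence $1+\mathbf{IG}^*(A_0+kA_1)$ is a lower semicomputable function of $k$ for every family of such programs.*

*Proof* The union of the sets $\mathcal S(\mathbf u)$ with $\|\mathbf u\|_\infty\le R$ is bounded. Using Tarski's decision procedure for the reals [18], we test radii $1,2,\dots$ until we find a ball that contains it. The integer variables then have finitely many possible values, so integrality can be written as a finite disjunction.

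All optima are attained. Thus $\mathbf{IG}_R^*(A)>\gamma$ holds if and only if there are $\mathbf u$ with $\|\mathbf u\|_\infty\le R$ and $z\in\mathcal S(\mathbf u)$ such that $\mathcal S(\mathbf u)$ has a mixed-integer point, and every such point $z'$ satisfies $\alpha^Tz'>\alpha^Tz+\gamma$. This is a first-order sentence over the reals, so it is decidable. The last assertion follows from $\mathbf{IG}^*=\sup_R\mathbf{IG}_R^*$. □

### 6.2 Consequences

The first corollary answers the existence question.

**Corollary 1** *Deciding whether a second-order conic MIP with integer data and bounded feasible regions has $\mathbf{IG}^*(A)<\infty$ is $\Sigma_2^0$-complete. It remains so for a single family $A_0+kA_1$, with $k$ as the only input.*

*Proof* The condition says that there is $\gamma\in\mathbb Z$ such that $\mathbf{IG}_R^*(A)\le\gamma$ for all $R$. By Proposition 5, it is in $\Sigma_2^0$. For hardness, apply Theorem 2 with $\mathbf C=\mathbf L^3$ and $f(k)=\sup(W_k\cup\{1\})$. The worst-case gap is finite exactly when $W_k$ is finite, so Fact 3(i) applies. □

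In particular, no algorithmically checkable sufficient condition covers all programs with a finite worst-case gap. The same is true for programs with an infinite one.

The next two corollaries answer the size question. The first shows that Theorem 1 has no effective analogue, even under the promise that a bound exists.

**Corollary 2** *There is a family $A(k)=A_0+kA_1$ of second-order conic MIPs, with bounded feasible regions and a fixed objective, such that all subdeterminants of $A(k)$ are $O(k)$, the gap $\mathbf{IG}^*(A(k))$ is finite for every $k$, and $\mathbf{IG}^*(A(k))$ eventually exceeds every computable function of $k$.*

*Proof* Let $f(k)$ be the largest running time of a $k$-state binary Turing machine that halts on the blank tape. This function is finite and lower semicomputable, and it eventually exceeds every computable function [15]. Apply Theorem 2. Each subdeterminant is affine in $k$, because only one column depends on $k$. □

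**Corollary 3** *Let $\psi:\mathbb Z_{++}\to\mathbb Z_{++}$ be computable, nondecreasing and unbounded. The family in Corollary 1 has a member $A(k)$ with*

$$\mathbf{IG}^*_R(A(k))\to\infty\qquad\text{and}\qquad\mathbf{IG}_R^*(A(k))=O(\psi(R))\qquad\text{as }R\to\infty.$$

*Proof* We may take the constant $c_2$ of that family to be an integer. By Proposition 5, the sets

$$V_k=\{\psi(R):\ R\in\mathbb Z_{++},\ \ \mathbf{IG}_{R'}^*(A(k))\le c_2\psi(R')\text{ for all positive integers }R'<R\}$$

are r.e. uniformly in $k$. By Fact 3(ii), there is $k$ with $W_k=V_k$.

Suppose that $\mathbf{IG}^*_R(A(k))>c_2\psi(R)$ for some $R$, and take the least such $R$. Then $W_k=\{\psi(1),\dots,\psi(R)\}$, so $f(k)=\psi(R)$. Theorem 2 now gives $\mathbf{IG}^*(A(k))\le c_2\psi(R)$, a contradiction.

Hence $\mathbf{IG}^*_R(A(k))\le c_2\psi(R)$ for all $R$. It follows that $W_k$ is the whole range of $\psi$. Thus $f(k)=\infty$, and Theorem 2 gives $\mathbf{IG}^*(A(k))=\infty$. □

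## 7 An undecidability result for pure integer semidefinite programs

In this section we remove the continuous variables. The idea is to let them range over the dense ring $\mathbb Z[\sqrt2]$, whose elements are pairs of integers. Two issues arise. Density helps only at strictly feasible points, and keeping the data rational brings in the Galois conjugate of every constraint. One additional variable resolves both.

### 7.1 Preliminary results

Take the program (5)–(6) with $\mathbf C=\mathbf L^3$. By (4), its constraints can be written as matrix inequalities $F_i\succeq U_i$ of order one or two, indexed by $i\ge1$. The entries of each $F_i$ are linear forms with integer coefficients. Add a continuous variable $\sigma$, and consider the system

$$\tilde F_i:=F_i+\sigma I\succeq U_i\quad(i\ge1),\qquad\tilde F_0:=\begin{bmatrix}\sigma&t\\ t&-\sqrt2\,\sigma\end{bmatrix}\succeq U_0.\tag{12}$$

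The last constraint bounds both $\sigma$ and $t$. Let $\beta\ge1$ be the largest absolute value of an entry of the matrices $B_j$.

**Lemma 6** *Assume that $\rho_{\mathbb Q}(k)<\infty$, and let $s=\lceil3\beta\omega_d\rho_{\mathbb Q}(k)\rceil$. Suppose that, for some right-hand side, (12) has real solutions with $t=t^0\in\mathbb Z$ and with $t=t^0+2s$. Then it has a solution with $t=t^0+s$ and $x\in\mathbb Z^d$ at which every matrix $\tilde F_i-U_i$, $i\ge0$, is positive definite.*

*Proof* Mark the two solutions with superscripts $0$ and $1$. Put $\delta=\sigma^1-\sigma^0$ and $v^*=(v^1-v^0)/(2s)$. Fix $t$, $v$, $\sigma$ and the $h_j$ at their midpoint values.

The two values of $\tilde F_0-U_0$ are positive semidefinite, and their difference has determinant $-\sqrt2\delta^2-4s^2\ne0$. They therefore have no common nonzero kernel vector, and their average is positive definite.

Apply Lemma 2 with $X=X_j+\sigma I$ and $Y=Y_j+2\sigma I$. It shows that $X_j$ can move on a segment with direction vector $\frac12(Y_j^1-Y_j^0)+\delta I$. In addition, each coordinate of the middle expression in (6) now ranges over an interval of length $u_i^+-u_i^-+2\sigma$. This length is nonnegative at both solutions, so it is at least $|\delta|$ at the midpoint. Hence $x$ can be chosen anywhere in a translate of

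$$Z=\sum_{j=1}^N[0,1]\big(s\,g_j(1,v^*)+\delta b_j\big)+[0,|\delta|]^d,$$

where $b_j$ is the first column of $B_j$. For every $w$ and $j$,

$$s\,|w^Tg_j(1,v^*)|\le\big|w^T\big(s\,g_j(1,v^*)+\delta b_j\big)\big|+\beta|\delta|\|w\|_1\le\beta\operatorname{width}_w(Z).$$

By Lemma 3, $\operatorname{width}_w(Z)>\omega_d$ for all $w\in\mathbb Z^d\setminus\{0\}$. By Fact 1, we can take $x$ integral.

Finally, increase $\sigma$ slightly. This makes the constraints with $i\ge1$ strict and keeps $\tilde F_0-U_0$ positive definite. □

### 7.2 Main result

**Theorem 3** *Let $f:\mathbb Z_{++}\to[1,\infty]$ be lower semicomputable. There are a product $\mathbf K$ of positive semidefinite cones of orders two and four, integer matrices $A_0,A_1$, and constants $c_1,c_2>0$ such that the pure integer programs (1) with $n_2=0$ and $\alpha=-e_1$ satisfy*

$$c_1f(k)\le1+\mathbf{IG}^*(A_0+kA_1)\le c_2f(k)\qquad\text{for all }k\in\mathbb Z_{++}.$$

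*The nonempty feasible regions are unbounded, but the objective is bounded on each of them.*

*Proof* Form (12) from the system of Proposition 4. Let $\chi$ be the vector of all its continuous variables, including $\sigma$. Substitute $\chi=\chi'+\sqrt2\chi''$, where $\chi'$ and $\chi''$ are new integer variables. Then $\tilde F_i=P_i+\sqrt2Q_i$, where the entries of the symmetric matrices $P_i$ and $Q_i$ are integer linear forms in $(t,x,\chi',\chi'')$. Our program is

$$\inf\left\{-t:\ \begin{bmatrix}P_i&2Q_i\\ 2Q_i&2P_i\end{bmatrix}\succeq\hat U_i\ \ (i\ge0),\quad t,x,\chi',\chi''\text{ integral}\right\}.\tag{13}$$

Its constraint matrix is integral and affine in $k$.

To analyze it, use the coordinates $\chi^\pm=\chi'\pm\sqrt2\chi''$, which are independent real variables in the relaxation. Let $F_i^\pm=P_i\pm\sqrt2Q_i$. Then $F_i^+$ is $\tilde F_i$ evaluated at $(t,x,\chi^+)$. The matrix $F_i^-$ is obtained from $\tilde F_i$ by replacing $\sqrt2$ with $-\sqrt2$ and evaluating at $(t,x,\chi^-)$. In particular, *the coefficient of $\sigma^-$ in every $F_i^-$ is positive definite*: it is $I$ for $i\ge1$ and $\operatorname{diag}(1,\sqrt2)$ for $i=0$. Moreover,

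$$\begin{bmatrix}P_i&2Q_i\\ 2Q_i&2P_i\end{bmatrix}=\frac12V^T\begin{bmatrix}F_i^+&0\\ 0&F_i^-\end{bmatrix}V,\qquad V=\begin{bmatrix}I&\sqrt2I\\ I&-\sqrt2I\end{bmatrix}.$$

Since $V$ is nonsingular, the constraints of (13) are equivalent to

$$\begin{bmatrix}F_i^+-U_i&S_i\\ S_i^T&F_i^--U_i^-\end{bmatrix}\succeq0\qquad(i\ge0).\tag{14}$$

Here the triples $(U_i,U_i^-,S_i)$, with $U_i$ and $U_i^-$ symmetric, correspond bijectively to the right-hand sides $\hat U_i$. For every solution of (14), the vector $(t,x,\chi^+)$ solves (12). Hence $t$ is bounded on the feasible region, while $\sigma^-$ can be increased freely.

*Upper bound.* Assume that $\rho_{\mathbb Q}(k)<\infty$, and let $s$ be as in Lemma 6. Suppose that the gap exceeds $2s$ for an admissible right-hand side. The integer optimum is attained because the objective is integer valued. Let $t^0$ be the optimal value of $t$.

By convexity and Lemma 6, there is a point $(t^0+s,x,\chi^+)$, with $x$ integral, at which all the matrices $F_i^+-U_i$ are positive definite. By density, we may take the entries of $\chi^+$ in $\mathbb Z[\sqrt2]$. This determines integer vectors $\chi'$ and $\chi''$.

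Now add the element $(\sqrt2-1)^{2j}$ of $\mathbb Z[\sqrt2]$ to $\sigma^+$. This adds $(\sqrt2+1)^{2j}$ to $\sigma^-$. As $j\to\infty$, the upper left blocks in (14) converge to positive definite matrices, and the least eigenvalues of the lower right blocks tend to infinity. By taking Schur complements, we see that (14) holds for large $j$. This is an integer solution with $t=t^0+s$, a contradiction. Hence

$$\mathbf{IG}^*\le6\beta\omega_d\,\rho_{\mathbb Q}(k)+2.$$

*Lower bound.* Given a positive integer solution with $y_2=k$, take $T$ and the right-hand sides $U_i$, $i\ge1$, from Proposition 3. By Remark 2, there is $\eta>0$ such that the system $F_i\succeq U_i-\eta I$ has no mixed-integer solution with $t\ge1$. Set all $S_i$ and $U_i^-$ to zero, and choose $U_0$ so that

$$F_0^+-U_0=\begin{bmatrix}\sigma^++T^2/\eta&t\\ t&\sqrt2(\eta-\sigma^+)\end{bmatrix}.$$

The origin is feasible. Every feasible point has $\sigma^+\le\eta$, so every integer solution has $t\le0$. In the relaxation, take the point with $t=T$ from Proposition 3(i), put $\sigma^+=0$, and make $\sigma^-$ large. This satisfies (14), so the gap is at least $T$.

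Since the right-hand side $0$ is admissible, $\mathbf{IG}^*$ is also nonnegative. Thus $1+\mathbf{IG}^*\ge\rho_{\mathbb Z}(k)/3$. Proposition 4 completes the proof. □

**Corollary 4** *For pure integer semidefinite programs with integer matrices, fixed dimension, a fixed objective and blocks of order at most four, deciding whether $\mathbf{IG}^*(A)<\infty$ is $\Sigma_2^0$-hard. There is also a family $A_0+kA_1$ of such programs whose worst-case gap is finite for every $k$ and eventually exceeds every computable function of $k$.*

*Proof* Apply Theorem 3 to the functions $f$ used in the proofs of Corollaries 1 and 2. □
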